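# ALMOST SECOND ORDER ERROR ESTIMATES FOR A CORRECTED DISCRETIZATION OF THREE DIMENSIONAL PARABOLIC OPTIMAL CONTROL PROBLEMS WITH POINTWISE CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study box-constrained optimal control of the heat equation by a fixed interior point source in a convex polyhedron. For linear elements on quasi-uniform meshes and the dG(0) method in time, Leykekhman and Vexler proved that the controls converge in $L^2$ with order $k^{1/2}+h$, up to logarithms. We show that the leading spatial error of the reduced Hessian is a multiple of the identity, so it can be removed by a computable shift of the Tikhonov parameter. For small $h$ and up to logarithms, the shifted scheme has order $k+h^2$ for desired states in $L^2(I;L^\infty(\Omega))$. With dG(1) on graded time partitions it has order $k^2+h^2$ for desired states in $H^2(I;L^\infty(\Omega))$. If the data term is corrected as well, the order $k+h^2$ holds in the original class $L^\infty(I;L^3(\Omega))$. Lower bounds show that, in general, neither correction can be omitted.

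**Key words.** optimal control, point sources, heat equation, finite elements, discontinuous Galerkin, error estimates, lower bounds

**AMS subject classifications.** 49M25, 65M15, 65M60, 65N30

## 1. Introduction

This paper concerns the order of convergence that finite element methods can attain for the problem

$$\min_{q,u}\ \frac12\int_0^T\|u(t)-\widehat u(t)\|_{L^2(\Omega)}^2\,dt+\frac\alpha2\int_0^T|q(t)|^2\,dt, \tag{1.1}$$

in which the state and the control satisfy

$$u_t-\Delta u=q(t)\delta_{x_0}\ \text{ in } I\times\Omega,\qquad u=0\ \text{ on } I\times\partial\Omega,\qquad u(0)=0, \tag{1.2}$$

$$q_a\le q(t)\le q_b\quad\text{a.e. in } I. \tag{1.3}$$

The data are $I=(0,T)$, a convex polyhedron $\Omega\subset\mathbb R^3$, a point $x_0\in\Omega$, a parameter $\alpha>0$, bounds $-\infty\le q_a<q_b\le\infty$, and $\widehat u\in L^2(I\times\Omega)$. We use the cG(1)dG($r$) method with $r\in\{0,1\}$, maximal time step $k$, and a quasi-uniform mesh of size $h$. We set $\ell_k=1+|\ln k|$ and $\ell_h=1+|\ln h|$.

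Error estimates for this problem were derived by Gong, Hinze, and Zhou [5] under a coupling of $k$ and $h$. In two dimensions, Leykekhman and Vexler obtained almost order $k+h^2$, for fixed [9] and for moving sources [12]. In three dimensions, the best published result we know is their estimate [10, Theorem 4.3],

$$\|\bar q-\bar q_{kh}\|_{L^2(I)}\le C\Big(\ln\frac Tk\Big)^6|\ln h|^2\,\big(k^{\frac12}+h\big)\,\|\widehat u\|_{L^\infty(I;L^3(\Omega))}. \tag{1.4}$$

It holds for $r=0$, under conditions on the smallest time step and on the ratios of adjacent steps. Elliptic problems show a similar dependence on the codimension of the source. Controls on curves in $\mathbb R^3$ converge almost quadratically [13], whereas for the point singularities treated in [8] second order in three dimensions requires graded meshes.

We obtain almost second order without changing the spatial mesh or the elements. Let $G$ be the Green's function of the Dirichlet Laplacian with pole $x_0$, and let $G_h$ be its finite element approximation. In the discrete problem we replace $\alpha$ by $\alpha+\gamma_h$, where

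$$\gamma_h=\|G\|_{L^2(\Omega)}^2-\|G_h\|_{L^2(\Omega)}^2. \tag{1.5}$$

This number is $\mathcal O(h)$, and two Poisson solves give it with sufficient accuracy. Our main result, Theorem 4.3, states that for small $h$

$$\|\bar q-\bar q_{kh}\|_{L^2(I)}\le C\varepsilon_{kh},\qquad \varepsilon_{kh}:=k^{r+1}\ell_k+h^2\ell_h^{5/2}, \tag{1.6}$$

in each of the following situations:

- $r=0$, the time partition is arbitrary, and $\widehat u\in L^2(I;L^\infty(\Omega))$;
- $r=1$, the time partition is quadratically graded at both ends, and $\widehat u\in H^2(I;L^\infty(\Omega))$;
- $r=0$, the time partition is arbitrary, $\widehat u\in L^s(I;L^3(\Omega))$ with $s>2$, and the data term is computed by the extraction formula (4.4).

The last case doubles both orders in (1.4) under a weaker assumption on $\widehat u$. We need no coupling of $k$ and $h$ and no assumption on the active set. As a by-product, (1.4) holds for the uncorrected scheme without logarithms. Theorem 4.5 shows that corrections are necessary to improve its powers of $k$ and $h$. We do not claim that the logarithms in (1.6) are sharp.

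The main new tool is Theorem 3.2. Although the reduced Hessian is nonlocal in time, its discretization error is, to leading order, multiplication by $\gamma_h$. Compensating an unresolved singularity by one scalar has precedents in Peaceman's well model [15] and in energy-corrected finite elements [4]. Extraction formulas go back to Babuška and Miller [1]. Our elliptic estimates use the weighted norm technique of [16, 11].

We write $\|\cdot\|$, $\|\cdot\|_I$, and $\|\cdot\|_{I\times\Omega}$ for the $L^2$ norms on $\Omega$, $I$, and $I\times\Omega$. The corresponding pairings are extended bilinearly to complex functions, and $*$ denotes the transpose. The ball of radius $R$ about $x_0$ is $B_R$. We fix $d$ with $B_{4d}\subset\Omega$ and a cutoff function $\chi\in C_c^\infty(B_{3d})$ equal to one on $B_{2d}$. Constants $c$ depend only on $\Omega$, $T$, $d$, the mesh regularity constants, and the exponents involved. Constants $C$ may also depend on $\alpha$.

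Section 2 treats the regularity of the optimal control. Section 3 states two approximation theorems, from which section 4 derives the main result. Section 5 contains elliptic estimates, which are used to prove the approximation theorems in sections 6 and 7. The lower bounds are proved in section 8.

## 2. Continuous problem and regularity

Let $A=-\Delta$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$ and orthonormal eigenpairs $(\mu_j,\phi_j)$, $0<\mu_1\le\mu_2\le\dots$. By convexity, $\|v\|_{H^2(\Omega)}\le c\|Av\|$. The heat kernel $K(t)=\sum_je^{-\mu_jt}\phi_j(x_0)\phi_j$ satisfies

$$0\le K\le\Gamma,\qquad\Gamma(t,x)=(4\pi t)^{-3/2}e^{-|x-x_0|^2/4t},$$

and the heat semigroup is bounded and analytic on $L^{3/2}(\Omega)$; see [2]. Hence, with $\frac1p+\frac1{p'}=1$,

$$\|K(t)\|_{L^{p'}(\Omega)}\le ct^{-\frac3{2p}},\qquad \|K_t(t)\|_{L^{3/2}(\Omega)}\le ct^{-\frac32}. \tag{2.1}$$

The Gaussian bound with pole $x$ at time $1/\mu$ gives $\sum_{\mu_j\le\mu}\phi_j(x)^2\le c\mu^{3/2}$. Therefore, for every nonincreasing $\psi\ge0$ and every $x\in\Omega$,

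$$\sum_j\psi(\mu_j)\phi_j(x)^2\le c\sum_{\mu\in\mathbb D}\mu^{3/2}\psi(\mu),\qquad\mathbb D=\{2^n\mu_1:n\ge0\}. \tag{2.2}$$

Let $L_zq(t)=\int_0^te^{-z(t-s)}q(s)\,ds$. The solution operator $S\colon L^2(I)\to L^2(I\times\Omega)$ of (1.2), understood by transposition as in [10], and its adjoint are

$$Sq=\sum_j\phi_j(x_0)\phi_j\,L_{\mu_j}q,\qquad S^*f(t)=\int_t^T(K(s-t),f(s))\,ds.$$

It follows that

$$\mathcal H:=S^*S=\sum_j\phi_j(x_0)^2L_{\mu_j}^*L_{\mu_j}. \tag{2.3}$$

Let $Q_{\rm ad}\subset L^2(I)$ be defined by (1.3), let $P_{\rm ad}$ be the pointwise projection onto $[q_a,q_b]$, and put $q_0=|P_{\rm ad}(0)|$. The unique optimal control $\bar q\in Q_{\rm ad}$ is characterized by

$$(\alpha\bar q+\mathcal H\bar q-S^*\widehat u,\ q-\bar q)_I\ge0\quad\text{for all } q\in Q_{\rm ad}, \tag{2.4}$$

or equivalently by $\bar q=P_{\rm ad}(\alpha^{-1}(S^*\widehat u-\mathcal H\bar q))$. Comparison with the constant control $P_{\rm ad}(0)$ gives $\|\bar q\|_I\le C(\|\widehat u\|_{I\times\Omega}+q_0)$.

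We measure regularity in two spaces $Y_0$ and $Y_1\subset W^{1,1}(I)$. With $\rho(t)=t(T-t)$, their norms are

$$\begin{aligned}\|q\|_{Y_0}&=\|q\|_{L^\infty(I)}+\sup_{0<s<T}s^{-1/2}\|q(\cdot+s)-q\|_{L^2(0,T-s)},\\ \|q\|_{Y_1}&=\|q\|_{L^\infty(I)}+\|q'\|_{L^1(I)}+\operatorname{Var}_I(\rho q').\end{aligned}$$

Both norms are invariant under $t\mapsto T-t$. For $q\in Y_1$, the function $\rho q'$ tends to zero at both endpoints, because $1/\rho$ is not integrable there. The extension $\tilde q$ of $q\in Y_0$ by zero satisfies

$$\|\tilde q(\cdot+s)-\tilde q\|_{L^2(\mathbb R)}\le2|s|^{1/2}\|q\|_{Y_0},\qquad s\in\mathbb R. \tag{2.5}$$

**LEMMA 2.1.** *Let $r\in\{0,1\}$ and $q\in Y_r$.*

(a) *$H^2(I)\hookrightarrow Y_1\hookrightarrow Y_0$, and closed balls of $Y_r$ are closed in $L^2(I)$.*

(b) *$\|P_{\rm ad}(q)\|_{Y_r}\le c(\|q\|_{Y_r}+q_0)$.*

(c) *For $\mu>0$, both $y=\mu L_\mu q$ and $y=\mu L_\mu^*q$ satisfy*

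$$\|y\|_{Y_r}\le c\|q\|_{Y_r},\qquad\|\rho^ry^{(r+1)}\|_I\le c\mu^{1/2}\|q\|_{Y_r}.$$

*Proof.* (a) The first embedding is clear. The second follows from $\|q(\cdot+s)-q\|_{L^2(0,T-s)}^2\le2s\|q\|_{L^\infty}\|q'\|_{L^1}$. Each term in the norms is lower semicontinuous along bounded sequences of $Y_r$ that converge in $L^2(I)$. For $r=1$ this follows from Helly's theorem, applied to $\rho q_n'$, and Fatou's lemma.

(b) Only the variation needs an argument, which is of the type used in [17]. Let $\psi$ be smooth and convex with $|\psi'|\le1$, and put $w=\rho q'$. As measures,

$$d(\psi'(q)w)=\psi'(q)\,dw+\psi''(q)\rho|q'|^2\,dt.$$

The left side has integral zero and the last term is nonnegative. The mass of the last term is therefore at most $\operatorname{Var}(w)$, and $\operatorname{Var}(\rho\,(\psi\circ q)')\le2\operatorname{Var}(w)$. Now mollify the two convex functions in $P_{\rm ad}(\xi)=\max(\xi,q_a)-(\xi-q_b)_+$ and pass to the limit using (a).

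(c) By reflection it suffices to consider $y=\mu L_\mu q$. For $r=0$, apply (2.5) to

$$y=\int_0^\infty\mu e^{-\mu s}\tilde q(\cdot-s)\,ds,\qquad y'=\mu\int_0^\infty\mu e^{-\mu s}\big(\tilde q-\tilde q(\cdot-s)\big)\,ds.$$

Let $r=1$ and $n\in\{1,2\}$. From $y'=\mu q(0)e^{-\mu t}+\mu L_\mu q'$ we get $\|y'\|_{L^n(I)}\le\mu^{1-1/n}\|q\|_{Y_1}$. The function $w=\rho y'$ solves $w'+\mu w=\mu\rho q'+\rho'y'$ with $w(0)=0$. Hence

$$w'(t)=\int_0^t\mu e^{-\mu(t-s)}\,d(\rho q')(s)+(\mathrm{Id}-\mu L_\mu)(\rho'y')(t).$$

Young's inequality gives $\|w'\|_{L^n(I)}\le c\mu^{1-1/n}\|q\|_{Y_1}$. The case $n=1$ yields the first estimate. Since $\rho y''=w'-\rho'y'$, the case $n=2$ yields the second. ∎

**THEOREM 2.2.** (a) *Let $s\ge2$, $p\ge3$, $(s,p)\ne(2,3)$, and $\widehat u\in L^s(I;L^p(\Omega))$. Then*

$$\|\bar q\|_{Y_0}\le C(\|\widehat u\|_{L^s(I;L^p(\Omega))}+q_0).$$

(b) *If $\widehat u\in H^2(I;L^3(\Omega))$, then $\|\bar q\|_{Y_1}\le C(\|\widehat u\|_{H^2(I;L^3(\Omega))}+q_0)$.*

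*Proof.* *Step 1: The same bounds hold for $b=S^*\widehat u$.* In case (a) we have $\frac1s+\frac3{2p}<1$, so $b$ is bounded by (2.1) and Hölder's inequality. With $K=0$ for negative times, (2.1) also gives

$$\int_{\mathbb R}\|K(t-\eta)-K(t)\|_{L^{3/2}(\Omega)}\,dt\le c\int_0^{2\eta}t^{-1/2}dt+c\eta\int_\eta^\infty t^{-3/2}dt\le c\eta^{1/2}.$$

Young's inequality then bounds $b$ in $Y_0$. In case (b),

$$\begin{aligned}b'&=-(K(T-t),\widehat u(T))+S^*\widehat u_t,\\ b''&=(K_t(T-t),\widehat u(T))-(K(T-t),\widehat u_t(T))+S^*\widehat u_{tt}.\end{aligned}$$

By (2.1), $b'$ and $\rho b''$ are bounded in $L^1(I)$, so $b$ is bounded in $Y_1$.

*Step 2: A fixed point argument.* Split (2.3) as $\mathcal H=\mathcal H_1+\mathcal H_2$, where $\mathcal H_1$ contains the terms with $\mu_j\le\mu_*$. The function $w=L_\mu^*L_\mu q$ solves $w''=\mu^2w-q$, so the finite sum $\mathcal H_1$ maps $L^2(I)$ boundedly into $H^2(I)$. By Lemma 2.1(c) and (2.2), $\mathcal H_2$ has norm at most $c\mu_*^{-1/2}$ on $Y_r$, and likewise on $L^2(I)$. Put

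$$g=\alpha^{-1}(b-\mathcal H_1\bar q)\in Y_r,\qquad\Phi(q)=P_{\rm ad}(g-\alpha^{-1}\mathcal H_2q).$$

For $\mu_*$ large, depending on $\alpha$, the map $\Phi$ is a contraction on $L^2(I)$ with fixed point $\bar q$. By Lemma 2.1(b) we may also assume

$$\|\Phi(q)\|_{Y_r}\le c(\|g\|_{Y_r}+q_0)+\tfrac12\|q\|_{Y_r}.$$

The iterates $\Phi^n(0)$ thus converge to $\bar q$ in $L^2(I)$ and are bounded in $Y_r$ by $2c(\|g\|_{Y_r}+q_0)$. Lemma 2.1(a) gives the assertion. ∎

## 3. Discretization and approximation results

Let $0=t_0<\dots<t_M=T$, $I_m=(t_{m-1},t_m]$, $k_m=|I_m|$, and $k=\max k_m$. For $r=0$ the partition is arbitrary. For $r=1$ we always assume that, with $t_{m-1/2}$ the midpoint of $I_m$,

$$k_m^2\le ck^2\rho(t_{m-1/2}),\qquad m=1,\dots,M. \tag{3.1}$$

An example is $t_m=T\sin^2\frac{m\pi}{2M}$, for which $k\le\frac{\pi T}{2M}$.

In space we take a conforming mesh of tetrahedra $\tau$ with $\operatorname{diam}\tau\le h\le c|\tau|^{1/3}$ and $h\le d$. Let $V_h\subset H_0^1(\Omega)$ be the space of linear elements, $i_h$ the nodal interpolant, and $R_h$ the Ritz projection. The function $G_h\in V_h$ in (1.5) satisfies $(\nabla G_h,\nabla\varphi)=\varphi(x_0)$ for all $\varphi\in V_h$.

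The space $X_{k,h}^{r,1}$ consists of the functions that are $V_h$-valued polynomials of degree at most $r$ on each $I_m$. With $[v]_m=v_m^+-v_m^-$ and $v_0^-=0$, let

$$B(v,\varphi)=\sum_{m=1}^M(v_t,\varphi)_{I_m\times\Omega}+(\nabla v,\nabla\varphi)_{I\times\Omega}+\sum_{m=1}^M([v]_{m-1},\varphi_{m-1}^+).$$

The discrete state $S_{kh}q\in X_{k,h}^{r,1}$ is defined by

$$B(S_{kh}q,\varphi)=(q,\varphi(\cdot,x_0))_I\quad\text{for all }\varphi\in X_{k,h}^{r,1},$$

and we set $\mathcal H_{kh}=S_{kh}^*S_{kh}$. The function $S_{kh}^*f$ is the value at $x_0$ of the discrete adjoint state with right-hand side $f$. The first theorem estimates its error.

**THEOREM 3.1 (error at the control point).** *Let $2\le p<\infty$ and $\theta=1-\frac3{2p}$. Then*

$$\|(S-S_{kh})^*f\|_I\le c(k+h^2)^\theta\|f\|_{L^2(I;L^p(\Omega))}, \tag{3.2}$$

$$\|(S-S_{kh})^*f\|_I\le c\,\varepsilon_{kh}\|f\|_{H^{2r}(I;L^\infty(\Omega))}. \tag{3.3}$$

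The state behaves like $|x-x_0|^{-1}$ and in general does not belong to $L^3(\Omega)$. Inserting $f=Sq$ in (3.2) therefore cannot give more than first order in $h$. The next theorem identifies the first order term.

**THEOREM 3.2 (expansion of the Hessian).** *We have $|\gamma_h|\le ch$ and*

$$\|(\mathcal H-\mathcal H_{kh})q\|_I\le c(k^{1/2}+h)\|q\|_I,\qquad q\in L^2(I), \tag{3.4}$$

$$\|(\mathcal H-\mathcal H_{kh})q-\gamma_hq\|_I\le c\,\varepsilon_{kh}\|q\|_{Y_r},\qquad q\in Y_r. \tag{3.5}$$

The proofs are given in sections 6 and 7.

## 4. Discretization of the optimal control problem

For $|\beta|\le\alpha/2$ and $b\in L^2(I)$, let $\bar q_{kh}$ be the unique solution of

$$\min_{q\in Q_{\rm ad}}\ \frac12\|S_{kh}q\|_{I\times\Omega}^2-(b,q)_I+\frac{\alpha+\beta}2\|q\|_I^2. \tag{4.1}$$

For $b=S_{kh}^*\widehat u$ this is the variational discretization [7] of (1.1) with parameter $\alpha+\beta$. If moreover $\beta=0$ and $r=0$, it is the scheme of [10]. In all cases

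$$\bar q_{kh}=P_{\rm ad}\big((\alpha+\beta)^{-1}(b-\mathcal H_{kh}\bar q_{kh})\big).$$

Thus $\bar q_{kh}$ is determined by $b$ and the $(r+1)M$ coefficients of the piecewise polynomial $\mathcal H_{kh}\bar q_{kh}$. All integrals are assumed to be evaluated exactly.

**LEMMA 4.1.** *With $\mathcal R=(\mathcal H-\mathcal H_{kh}-\beta)\bar q-(S^*\widehat u-b)$, we have*

$$\|\bar q-\bar q_{kh}\|_I\le2\alpha^{-1}\|\mathcal R\|_I. \tag{4.2}$$

*Proof.* Let $e=\bar q_{kh}-\bar q$, $g=(\alpha+\mathcal H)\bar q-S^*\widehat u$, and $g_{kh}=(\alpha+\beta+\mathcal H_{kh})\bar q_{kh}-b$. Then

$$g_{kh}-g=(\alpha+\beta+\mathcal H_{kh})e-\mathcal R. \tag{4.3}$$

Adding (2.4) and its discrete counterpart gives $(g_{kh}-g,e)_I\le0$. The claim follows because $\mathcal H_{kh}$ is positive semidefinite. ∎

For rough data we use a more accurate approximation of $S^*\widehat u$, which is computed once, before the optimization. Let $w_{kh}\in X_{k,h}^{0,1}$ solve $B(\varphi,w_{kh})=(\widehat u,\varphi)_{I\times\Omega}$ for all $\varphi\in X_{k,h}^{0,1}$. With the bounded function $F=2\nabla\chi\cdot\nabla\Gamma+\Gamma\Delta\chi$, define

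$$b_{kh}(t)=\int_t^T\Big\{(\chi\Gamma(s-t),\widehat u(s))+(F(s-t),w_{kh}(s))\Big\}\,ds. \tag{4.4}$$

**LEMMA 4.2.** *We have $\|S^*\widehat u-b_{kh}\|_I\le c(k+h^2)\|\widehat u\|_{I\times\Omega}$.*

*Proof.* The difference $K-\chi\Gamma$ solves the heat equation with right-hand side $F$ and zero initial and boundary values. Hence

$$K(t)=\chi\Gamma(t)+\int_0^te^{-(t-s)A}F(s)\,ds.$$

By Fubini's theorem, $S^*\widehat u$ is given by (4.4) with $w_{kh}$ replaced by the solution $w$ of $-w_t+Aw=\widehat u$, $w(T)=0$. It remains to use the standard estimate $\|w-w_{kh}\|_{I\times\Omega}\le c(k+h^2)\|\widehat u\|_{I\times\Omega}$, valid on convex domains for arbitrary time partitions [14, sections 4 and 5]. ∎

We can now prove the main result.

**THEOREM 4.3.** *Let $h$ be so small that $|\gamma_h|\le\alpha/2$, and let $\bar q_{kh}$ solve (4.1) with $\beta=\gamma_h$.*

(a) *Let $b=S_{kh}^*\widehat u$, and let either $r=0$, or $r=1$ with (3.1). If $\widehat u\in H^{2r}(I;L^\infty(\Omega))$, then*

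$$\|\bar q-\bar q_{kh}\|_I\le C\big(k^{r+1}\ell_k+h^2\ell_h^{5/2}\big)\big(\|\widehat u\|_{H^{2r}(I;L^\infty(\Omega))}+q_0\big).$$

(b) *Let $b=b_{kh}$ and $r=0$. If $\widehat u\in L^s(I;L^3(\Omega))$ with $2<s\le\infty$, then*

$$\|\bar q-\bar q_{kh}\|_I\le C\big(k\ell_k+h^2\ell_h^{5/2}\big)\big(\|\widehat u\|_{L^s(I;L^3(\Omega))}+q_0\big).$$

(c) *Let $b=S_{kh}^*\widehat u$ and $r=0$. If $\widehat u\in L^2(I;L^p(\Omega))$ with $2\le p<\infty$, then*

$$\|\bar q-\bar q_{kh}\|_I\le C(k+h^2)^{1-\frac3{2p}}\big(\|\widehat u\|_{L^2(I;L^p(\Omega))}+q_0\big).$$

*For $p\le3$, estimate* (c) *also holds with $\beta=0$, for all $h\le d$.*

*Proof.* We estimate the two parts of $\mathcal R$ in (4.2). In (a), in (b), and in (c) with $p>3$, Theorem 2.2 bounds $\bar q$ in $Y_r$. By (3.5), the first part of $\mathcal R$ is at most $c\varepsilon_{kh}\|\bar q\|_{Y_r}$. The second part is bounded by (3.3), Lemma 4.2, and (3.2), respectively. For (c) we also use $\varepsilon_{kh}\le c(k+h^2)^\theta$.

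If $p\le3$ in (c), then $\theta\le\frac12$. For both $\beta=0$ and $\beta=\gamma_h$, estimate (3.4) and $|\gamma_h|\le ch$ bound the first part by $c(k+h^2)^\theta\|\bar q\|_I$. The second part is again covered by (3.2). ∎

*Remark* 4.4. Let $E=(4\pi|x-x_0|)^{-1}$. Then $G=\chi E+v$, where $v$ solves the Poisson problem with the smooth right-hand side $2\nabla\chi\cdot\nabla E+E\Delta\chi$. The computable number $\|\chi E+R_hv\|^2-\|G_h\|^2$ therefore equals $\gamma_h+\mathcal O(h^2)$. By Lemma 4.1, it can replace $\gamma_h$ in Theorem 4.3 for small $h$.

The following theorem, proved in section 8, shows that both corrections are needed.

**THEOREM 4.5.** *Let $r=0$ and $|\beta|\le\alpha/2$.*

(a) *Let $\widehat u\in L^2(I;L^\infty(\Omega))$ and $b\in\{S_{kh}^*\widehat u,\,b_{kh}\}$. Assume that $\{q_a<\bar q<q_b,\ \bar q\ne0\}$ has positive measure. Then, with $C'$ depending on the data but not on $k$, $h$, or $\beta$,*

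$$|\beta-\gamma_h|\le C'\big(\|\bar q-\bar q_{kh}\|_I+\varepsilon_{kh}\big).$$

(b) *For every quasi-uniform sequence of meshes with $h\to0$, we have $\limsup|\gamma_h|/h>0$ for almost every $x_0\in\Omega$.*

(c) *Let $Q_{\rm ad}=L^2(I)$, $b=S_{kh}^*\widehat u$, and $2\le p<\infty$. For uniform time steps and small $k$ and $h$, there is a mesh-dependent $\widehat u$ with $\|\widehat u\|_{L^\infty(I;L^p(\Omega))}\le1$ such that, for every $\beta$,*

$$\|\bar q-\bar q_{kh}\|_I\ge C^{-1}(k+h^2)^{1-\frac3{2p}}.$$

## 5. Elliptic estimates in weighted norms

For $R\ge h$ let $\sigma_R=(|x-x_0|^2+R^2)^{1/2}$, and put $\sigma=\sigma_h$. These weights vary by at most a factor two on each cell, so interpolation and inverse estimates hold with weights. For $2\le p\le\infty$ and $a>\frac32-\frac3p$, Hölder's inequality and direct integration give

$$\|\sigma_R^{-a}f\|\le cR^{\frac32-\frac3p-a}\|f\|_{L^p(\Omega)},\qquad\|\sigma^{-3/2}\|\le c\ell_h^{1/2}. \tag{5.1}$$

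Let $A_h$ be the Galerkin approximation of $A$ on $V_h$, with orthonormal eigenpairs $(\mu_{j,h},\phi_{j,h})$. Then $\mu_1\le\mu_{j,h}\le ch^{-2}$. The first lemma is a form of the discrete Agmon inequality; cf. [6].

**LEMMA 5.1.** *For $x\in\Omega$ and $\mu>0$,*

$$\sum_{\mu_{j,h}\le\mu}\phi_{j,h}(x)^2\le c\min(\mu,h^{-2})^{3/2}.$$

*In particular, (2.2) holds for the discrete eigenpairs.*

*Proof.* We may assume $\mu\le ch^{-2}$. Let $v_h=\sum_{\mu_{j,h}\le\mu}\phi_{j,h}(x)\phi_{j,h}$ and $v=A^{-1}A_hv_h$. Then $v_h=R_hv$, and

$$\|v\|_{H^2}\le c\mu\|v_h\|,\qquad\|v\|_{H^1}\le c(\mu^{1/2}+h\mu)\|v_h\|\le c\mu^{1/2}\|v_h\|.$$

Agmon's inequality $\|v\|_{L^\infty}^2\le c\|v\|_{H^1}\|v\|_{H^2}$ and an inverse estimate yield

$$\|v_h\|^2=v_h(x)\le\|v\|_{L^\infty}+ch^{-3/2}\|v_h-i_hv\|\le c(\mu^{3/4}+h^{1/2}\mu)\|v_h\|.$$

Hence $\|v_h\|^2\le c\mu^{3/2}$, which is the claim. ∎

Let $\Sigma=\{|\arg\lambda|\le3\pi/4\}\cup\{0\}$. For $\lambda\in\Sigma$ and $s,t\ge0$ we have $|\lambda|s+t\le c|\lambda s+t|$. Define

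$$\mathcal A_\lambda(v,w)=\lambda(v,w)+(\nabla v,\nabla w),\qquad G_\lambda=\sum_j\frac{\phi_j(x_0)\phi_j}{\lambda+\mu_j},$$

and define $G_{\lambda,h}$ in the same way with the discrete eigenpairs. Then $\mathcal A_\lambda(G_{\lambda,h},\varphi)=\varphi(x_0)$ for $\varphi\in V_h$, and $G_0=G$, $G_{0,h}=G_h$.

The fundamental solution $E_\lambda(x)=e^{-\sqrt\lambda|x|}/(4\pi|x|)$ satisfies $|\nabla^nE_\lambda(x)|\le c|x|^{-1-n}$ for $n\le2$. Moreover, $\|(\lambda+A)^{-1}f\|_{H^2}\le c\|f\|$. Both bounds are uniform on $\Sigma$. Applying $\lambda-\Delta$ to $G_\lambda-\chi E_\lambda(\cdot-x_0)$ gives a uniformly bounded function. This difference is therefore bounded in $H^2(\Omega)$, and

$$\|G_\lambda-\chi E_\lambda(\cdot-x_0)\|_{L^\infty(\Omega)}\le c. \tag{5.2}$$

**LEMMA 5.2.** *Let $\lambda\in\Sigma$, $\kappa=(1+|\lambda|)^{1/2}$, and $R=\max(h,\kappa^{-1})$. Then*

$$\|\sigma_R^2G_{\lambda,h}\|\le cR^{1/2}\kappa^{-2},\qquad\|(|x-x_0|^2+\kappa^{-2})G_\lambda\|\le c\kappa^{-5/2}. \tag{5.3}$$

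*Moreover, for $2\le p\le\infty$ and $\theta=1-\frac3{2p}$,*

$$|(G_{\lambda,h},f)|\le c(1+|\lambda|)^{-\theta}\|f\|_{L^p(\Omega)}. \tag{5.4}$$

*Proof.* Write $g=G_{\lambda,h}$. Lemma 5.1 gives

$$\|g\|^2\le c\min(\kappa^{-1},h^{-3}\kappa^{-4})=cR^{-3}\kappa^{-4}.$$

For the first estimate it thus suffices to show $\|\sigma_R^2g\|\le cR^2\|g\|$. This is obvious for $|\lambda|\le1$. Let $|\lambda|>1$, so that $|\lambda|^{-1}\le2R^2$.

Put $\zeta=(|x-x_0|-R)_+^2$. Then

$$\zeta\le\sigma_R^2\le\zeta+2R\sigma_R,\qquad|\nabla(\zeta^2)|\le4\sigma_R\zeta,\qquad|\nabla^2(\zeta^2)|\le c\sigma_R^2.$$

Since $R\ge h$, the function $i_h(\zeta^2\bar g)$ vanishes at $x_0$. Hence $\mathcal A_\lambda(g,\zeta^2\bar g)=\mathcal A_\lambda(g,\eta)$ with $\eta=(\mathrm{Id}-i_h)(\zeta^2\bar g)$. As in [3], we keep the factor $\zeta$ in the interpolation estimate. Because $g$ is linear on each cell,

$$\|\eta\|_{L^2(\tau)}+h\|\nabla\eta\|_{L^2(\tau)}\le ch^2\big(\|\sigma_R^2g\|_{L^2(\tau)}+\|\sigma_R\zeta\nabla g\|_{L^2(\tau)}\big).$$

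Using inverse estimates and summing over the cells, we obtain

$$|\lambda|\|\zeta g\|^2+\|\zeta\nabla g\|^2\le c\|\sigma_Rg\|\big(\|\zeta\nabla g\|+\|\sigma_Rg\|+|\lambda|h\|\sigma_R^2g\|\big).$$

Absorbing the gradient term and dividing by $|\lambda|$ gives $\|\zeta g\|^2\le cR\|\sigma_Rg\|\|\sigma_R^2g\|$. Consequently,

$$\|\sigma_R^2g\|\le cR\|\sigma_Rg\|\le cR\|g\|^{1/2}\|\sigma_R^2g\|^{1/2},$$

as required. For $G_\lambda$ the same argument applies with $R=\kappa^{-1}$ and $\eta=0$, since $G_\lambda$ is an $H^2$ solution of the homogeneous equation away from $x_0$. Finally, (5.1) and (5.3) bound the left side of (5.4) by $cR^{-3/p}\kappa^{-2}\|f\|_{L^p(\Omega)}$, and $R\ge\kappa^{-1}$. ∎

Let $\tau_0$ be a closed cell containing $x_0$. Let $\tilde\delta$ be the $L^2(\tau_0)$ representative of evaluation at $x_0$ on the linear polynomials, extended by zero. Then $\|\tilde\delta\|\le ch^{-3/2}$. We set $\Lambda_a=1$ for $a<\frac32$ and $\Lambda_{3/2}=\ell_h$.

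**LEMMA 5.3.** *For $\lambda\in i\mathbb R$, $0\le a\le\frac32$, and $f\in L^2(\Omega)$,*

$$\|\sigma^{-a}\nabla^2(\lambda+A)^{-1}f\|\le c\Lambda_a\|\sigma^{-a}f\|,\qquad\|\sigma^a\nabla^2(\lambda+A)^{-1}\tilde\delta\|\le c\Lambda_a^{1/2}h^{a-3/2}.$$

*Proof.* Let $d_j=2^jh$ and $\Omega_j=\{x\in\Omega:d_j\le\sigma<2d_j\}$ for $j\ge0$. At most $c\ell_h$ of these sets are nonempty, and $\tilde\delta$ vanishes outside $\Omega_0$. By Young's inequality for sequences, both assertions follow once we show that, for $f$ vanishing outside $\Omega_j$ and $v=(\lambda+A)^{-1}f$,

$$\|\nabla^2v\|_{L^2(\Omega_i)}\le c\,2^{-\frac32|i-j|}\|f\|. \tag{5.5}$$

If $|i-j|\le1$ or $\min(d_i,d_j)>d/2$, this is the global $H^2$ estimate. Otherwise the inner of the two sets lies in $B_d$, and their distance is at least $\frac12\max(d_i,d_j)$. Note that $\|f\|_{L^1}\le cd_j^{3/2}\|f\|$ and $|\Omega_i|\le cd_i^3$.

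For $i<j$ we use $\chi v=E_\lambda*(\chi f-2\nabla\chi\cdot\nabla v-v\Delta\chi)$. On $\Omega_i$ this gives

$$|\nabla^2v|\le cd_j^{-3}\|f\|_{L^1}+c\|v\|_{H^1}\le cd_j^{-3/2}\|f\|,$$

and (5.5) follows.

For $i>j$ let $w=E_\lambda*f$. Then $|\nabla^2(\chi w)|\le cd_i^{-3}\|f\|_{L^1}$ on $\Omega_i$. The remainder $v-\chi w=(\lambda+A)^{-1}(2\nabla\chi\cdot\nabla w+w\Delta\chi)$ has $H^2$ norm at most $c\|f\|_{L^1}$. This again gives (5.5). ∎

The next estimate is uniform in the frequency, which is essential below.

**LEMMA 5.4.** *For $\lambda\in i\mathbb R$ and $1\le a\le\frac32$,*

$$\|\sigma^a(G_\lambda-G_{\lambda,h})\|\le c\Lambda_a^{3/2}h^{a+1/2},\qquad\|G_\lambda-G_{\lambda,h}\|_{L^1(\Omega)}\le ch^2\ell_h^2.$$

*Proof.* The second estimate follows from the first and (5.1). If $\kappa h\ge1$, then (5.3) gives $\|\sigma^2G_\lambda\|+\|\sigma^2G_{\lambda,h}\|\le ch^{5/2}$, and we conclude with $\sigma^a\le h^{a-2}\sigma^2$.

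Now let $\kappa h<1$. Put $g=(\lambda+A)^{-1}\tilde\delta$ and $e=g-G_{\lambda,h}$, so that $\mathcal A_\lambda(e,\varphi)=0$ for $\varphi\in V_h$. For real $a$ define

$$N_a(v)=\|\sigma^a\nabla v\|+|\lambda|^{1/2}\|\sigma^av\|.$$

Then $|\mathcal A_\lambda(v,w)|\le N_a(v)N_{-a}(w)$. With the Hessian taken cellwise,

$$N_a(v-i_hv)+\|\sigma^{a-1}(v-i_hv)\|\le ch\|\sigma^a\nabla^2v\|. \tag{5.6}$$

*Step 1: Energy estimate.* Write $e=\xi+e_h$ with $\xi=g-i_hg$. By orthogonality,

$$\mathcal A_\lambda(e,\sigma^{2a}\bar e)=\mathcal A_\lambda\big(e,\ \sigma^{2a}\bar\xi+(\mathrm{Id}-i_h)(\sigma^{2a}\bar e_h)\big).$$

By (5.6) and an inverse estimate,

$$N_{-a}(\sigma^{2a}\bar\xi)\le ch\|\sigma^a\nabla^2g\|,\qquad N_{-a}\big((\mathrm{Id}-i_h)(\sigma^{2a}\bar e_h)\big)\le c\|\sigma^{a-1}e_h\|.$$

The quantity $\mathcal A_\lambda(e,\sigma^{2a}\bar e)$ differs from $\lambda\|\sigma^ae\|^2+\|\sigma^a\nabla e\|^2$ by at most $cN_a(e)\|\sigma^{a-1}e\|$. Using $e_h=e-\xi$ and Lemma 5.3, we obtain for $0\le a\le\frac32$

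$$N_a(e)\le c\Lambda_a^{1/2}h^{a-1/2}+c\|\sigma^{a-1}e\|. \tag{5.7}$$

*Step 2: Duality.* For $f\in L^2(\Omega)$ let $v=(\lambda+A)^{-1}f$ and $\eta=v-i_hv$. Then

$$(e,f)=\mathcal A_\lambda(e,\eta),\qquad|(G_\lambda-g,f)|=|\eta(x_0)-(\tilde\delta,\eta)|\le ch^{1/2}\|\nabla^2v\|_{L^2(\tau_0)}.$$

By (5.6) and Lemma 5.3, for $0\le a\le\frac32$,

$$\|\sigma^ae\|\le c\Lambda_ahN_a(e),\qquad\|\sigma^a(G_\lambda-g)\|\le c\Lambda_ah^{a+1/2}. \tag{5.8}$$

*Step 3: Iteration.* Céa's lemma gives $N_0(e)\le ch^{-1/2}$. Applying (5.8), (5.7), and (5.8) in turn yields

$$\|e\|\le ch^{1/2},\qquad N_1(e)\le ch^{1/2},\qquad\|\sigma e\|\le ch^{3/2}.$$

For $1\le a\le\frac32$ we have $\|\sigma^{a-1}e\|\le h^{a-2}\|\sigma e\|$. Thus (5.7) gives $N_a(e)\le c\Lambda_a^{1/2}h^{a-1/2}$, and (5.8) completes the proof. ∎

## 6. Proof of Theorem 3.1

Let $L_{z,k}q$ be the dG($r$) solution of $y'+zy=q$, $y(0)=0$, and put $D_z=L_z-L_{z,k}$. Diagonalizing $A_h$ shows that

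$$S_{kh}q=\sum_j\phi_{j,h}(x_0)\phi_{j,h}\,L_{\mu_{j,h},k}\,q.$$

We define $S_h$ by the same formula with $L_{\mu_{j,h}}$ in place of $L_{\mu_{j,h},k}$.

**LEMMA 6.1.** *Let $z\ne0$ and $|\arg z|\le\pi/4$. In the operator norm of $L^2(I)$,*

$$\|L_z\|+\|L_{z,k}\|\le c|z|^{-1},\qquad\|D_z\|\le c\min(k,|z|^{-1}). \tag{6.1}$$

*Moreover,*

$$\|D_zq\|_I\le ck^{r+1}\|\rho^r(L_zq)^{(r+1)}\|_I. \tag{6.2}$$

*The same estimates hold for the transposed operators.*

*Proof.* Let $B_z$ be the scalar analogue of $B$, with $z(y,\varphi)_I$ in place of the gradient term. The inequality $\operatorname{Re}B_z(y,\bar y)\ge\operatorname{Re}z\,\|y\|_I^2$ gives the first estimate.

Let $y=L_zq$, and let $\pi_ky$ be the usual dG interpolant [18, Chapter 12]. On $I_m$ it has degree $r$, equals $y$ at $t_m$, and for $r=1$ has the same mean as $y$. Integration by parts gives $B_z(y-\pi_ky,\varphi)=z(y-\pi_ky,\varphi)_I$ for discrete $\varphi$. Hence $L_{z,k}q-\pi_ky=zL_{z,k}(y-\pi_ky)$, and

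$$\|D_zq\|_I\le c\|y-\pi_ky\|_I.$$

Since $\|y-\pi_ky\|_{L^2(I_m)}\le ck_m\|y'\|_{L^2(I_m)}$ and $\|y'\|_I=\|q-zy\|_I\le c\|q\|_I$, we obtain (6.1), and (6.2) for $r=0$.

For $r=1$ the interpolant reproduces linear functions. Hardy's inequality on each half of $I_m$ gives

$$\|y-\pi_ky\|_{L^2(I_m)}\le ck_m\|y'-y'(t_{m-1/2})\|_{L^2(I_m)}\le ck_m\|\operatorname{dist}(\cdot,\partial I_m)\,y''\|_{L^2(I_m)}.$$

By concavity, $\rho(t)\ge2k_m^{-1}\rho(t_{m-1/2})\operatorname{dist}(t,\partial I_m)$ on $I_m$. Together with (3.1), this proves (6.2).

The transposed operators are obtained by reversing time and the partition, which preserves (3.1). ∎

We now split $S-S_{kh}=(S-S_h)+(S_h-S_{kh})$.

*Step 1: Spatial error.* Extend $q$ by zero and consider the states on the whole time axis. The temporal Fourier transform of $(S-S_h)q$ is $(G_{i\omega}-G_{i\omega,h})\,\mathcal F\tilde q(\omega)$. Plancherel's theorem, Lemma 5.4, and duality give

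$$\|(S-S_h)^*f\|_I\le c\Lambda_a^{3/2}h^{a+1/2}\|\sigma^{-a}f\|_{I\times\Omega}.$$

For $p<\infty$ choose $a\in[1,\frac32)$ with $a>\frac32-\frac3p$. By (5.1), the right side is at most $ch^{2\theta}\|f\|_{L^2(I;L^p(\Omega))}$. For $p=\infty$, the choice $a=\frac32$ gives $ch^2\ell_h^2\|f\|_{L^2(I;L^\infty(\Omega))}$.

*Step 2: Temporal error.* The map $z\mapsto D_z^*$ is holomorphic for $\operatorname{Re}z>0$. By (6.1), Cauchy's formula applies on the boundary $\mathcal C$ of the sector $|\arg z|\le\pi/4$. Using it for each eigenvalue, we find

$$(S_h-S_{kh})^*f=-\frac1{2\pi i}\int_{\mathcal C}D_z^*f_z\,dz,\qquad f_z(t)=(G_{-z,h},f(t)). \tag{6.3}$$

Since $-z\in\Sigma$ on $\mathcal C$, estimates (5.4) and (6.1) yield

$$\|(S_h-S_{kh})^*f\|_I\le c\int_0^\infty\min(k,s^{-1})(1+s)^{-\theta}\,ds\ \|f\|_{L^2(I;L^p(\Omega))}.$$

The integral is at most $ck^\theta$ for $p<\infty$ and at most $ck\ell_k$ for $p=\infty$. This proves (3.2), and (3.3) for $r=0$.

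For $r=1$ we use the identity $(L_z\varphi)''=(\varphi'(0)-z\varphi(0))e^{-zt}+L_z\varphi''$. It implies

$$\|\rho(L_z\varphi)''\|_I\le c(1+|z|)^{-1/2}\|\varphi\|_{H^2(I)},$$

and the same holds for $L_z^*$. By (6.2) and (5.4),

$$\|D_z^*f_z\|_I\le ck^2(1+|z|)^{-3/2}\|f\|_{H^2(I;L^\infty(\Omega))}.$$

Inserting this into (6.3) completes the proof. ∎

## 7. Proof of Theorem 3.2

Let $\mathcal H_h=S_h^*S_h$.

*Step 1: Temporal error.* We have

$$\mathcal H_h-\mathcal H_{kh}=\sum_j\phi_{j,h}(x_0)^2\,T_{\mu_{j,h}},\qquad T_\mu=D_\mu^*L_\mu+L_{\mu,k}^*D_\mu.$$

By (6.1), $\|T_\mu q\|_I\le c\min(k\mu^{-1},\mu^{-2})\|q\|_I$. By (6.2) and Lemma 2.1(c), the operators $D_\mu$ and $D_\mu^*$ map $Y_r$ to $L^2(I)$ with norm at most $ck^{r+1}\mu^{-1/2}$. Also, $L_\mu$ has norm at most $c\mu^{-1}$ on $Y_r$. Hence

$$\|T_\mu q\|_I\le c\min(k^{r+1}\mu^{-3/2},\mu^{-2})\|q\|_{Y_r}.$$

The discrete version of (2.2) now gives

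$$\begin{aligned}\|(\mathcal H_h-\mathcal H_{kh})q\|_I&\le c\sum_{\mu\in\mathbb D}\min(k\mu^{1/2},\mu^{-1/2})\,\|q\|_I\le ck^{1/2}\|q\|_I,\\ \|(\mathcal H_h-\mathcal H_{kh})q\|_I&\le c\sum_{\mu\in\mathbb D}\min(k^{r+1},\mu^{-1/2})\,\|q\|_{Y_r}\le ck^{r+1}\ell_k\|q\|_{Y_r}.\end{aligned} \tag{7.1}$$

*Step 2: The spatial error is a Fourier multiplier.* Interchanging the integrals in $L_\mu^*L_\mu$ gives

$$L_\mu^*L_\mu q(t)=\frac1{2\mu}\int_0^T\big(e^{-\mu|t-s|}-e^{-\mu(2T-t-s)}\big)q(s)\,ds.$$

On $I$, this is the convolution of $(2\mu)^{-1}e^{-\mu|\cdot|}$ with $q^\sharp=\tilde q-\tilde q(2T-\cdot)$. The multiplier of this convolution is $(\mu^2+\omega^2)^{-1}$. Summing over the eigenpairs, we obtain

$$(\mathcal H-\mathcal H_h)q=\mathcal F^{-1}(m_h\,\mathcal Fq^\sharp)\big|_I,\qquad m_h(\omega)=\|G_{i\omega}\|^2-\|G_{i\omega,h}\|^2. \tag{7.2}$$

Note that $m_h(0)=\gamma_h$ and that $q^\sharp=q$ on $I$.

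*Step 3: Bounds for the multiplier.* By (5.2), $|G_{i\omega}|\le c|x-x_0|^{-1}$, so $\|\sigma^{-1}G_{i\omega}\|\le ch^{-1/2}$. With $e=G_{i\omega}-G_{i\omega,h}$, Lemma 5.4 gives

$$|m_h(\omega)|\le2\|\sigma^{-1}G_{i\omega}\|\,\|\sigma e\|+h^{-2}\|\sigma e\|^2\le ch. \tag{7.3}$$

This proves $|\gamma_h|\le ch$. Together with (7.1) and (7.2), it proves (3.4).

To compare $m_h(\omega)$ with $m_h(0)$, put $W=G_0-G_{i\omega}$ and $W_h=G_{0,h}-G_{i\omega,h}$. The identity

$$\frac1{\mu^2}-\frac1{\mu^2+\omega^2}=\Big|\frac1\mu-\frac1{\mu+i\omega}\Big|^2$$

shows that $\gamma_h-m_h(\omega)=\|W\|^2-\|W_h\|^2$. Unlike the Green's functions themselves, $W$ and $W_h$ are bounded uniformly in $h$. Indeed, by (2.2),

$$|W(x)|\le\sum_j\min(\mu_j^{-1},|\omega|\mu_j^{-2})\,\frac{\phi_j(x)^2+\phi_j(x_0)^2}2\le c|\omega|^{1/2},$$

and Lemma 5.1 gives the same bound for $W_h$. We can therefore use the $L^1$ estimate of Lemma 5.4:

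$$|\gamma_h-m_h(\omega)|\le\big(\|W\|_{L^\infty}+\|W_h\|_{L^\infty}\big)\|W-W_h\|_{L^1}\le ch^2\ell_h^2|\omega|^{1/2}.$$

Combining this with (7.3), we obtain

$$|\gamma_h-m_h(\omega)|^2\le ch^4\ell_h^4\min(|\omega|,h^{-2}). \tag{7.4}$$

*Step 4: Conclusion.* By (2.5),

$$\int_{\mathbb R}|e^{i\omega s}-1|^2|\mathcal Fq^\sharp|^2\,d\omega\le cs\|q\|_{Y_0}^2,\qquad s>0.$$

For $|\omega|>\xi>0$, the mean of $|e^{i\omega s}-1|^2$ over $s\in(0,2/\xi)$ is at least one. Hence

$$\int_{|\omega|>\xi}|\mathcal Fq^\sharp|^2\,d\omega\le c\min(1,\xi^{-1})\|q\|_{Y_0}^2.$$

From (7.2), (7.4), and Fubini's theorem,

$$\|(\mathcal H-\mathcal H_h)q-\gamma_hq\|_I^2\le ch^4\ell_h^4\int_0^{h^{-2}}\!\!\int_{|\omega|>\xi}|\mathcal Fq^\sharp|^2\,d\omega\,d\xi\le ch^4\ell_h^5\|q\|_{Y_0}^2.$$

With (7.1) and $Y_1\hookrightarrow Y_0$, this proves (3.5). ∎

## 8. Proof of Theorem 4.5

(a) Choose $\eta>0$ such that

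$$J=\{q_a+\eta<\bar q<q_b-\eta,\ |\bar q|>\eta\}$$

has positive measure, and let $e=\bar q_{kh}-\bar q$. If $\|e\|_I^2>\eta^2|J|/2$, the claim holds because $|\beta-\gamma_h|$ is bounded.

Otherwise, $J'=J\cap\{|e|<\eta\}$ has measure at least $|J|/2$. Both controls are inactive on $J'$, so $g=g_{kh}=0$ there in (4.3). Since $\mathcal H_{kh}$ is uniformly bounded by (3.4), we get $\|\mathcal R\|_{L^2(J')}\le C\|e\|_I$. On the other hand, the proof of Theorem 4.3 shows that $\|\mathcal R-(\gamma_h-\beta)\bar q\|_I\le C'\varepsilon_{kh}$. As $|\bar q|>\eta$ on $J'$, the claim follows.

(b) Write $G^y$, $G_h^y$, and $\gamma_h(y)$ for the quantities with pole $y$. Locally in $y$, the construction of Remark 4.4 gives $G^y=\Psi(\cdot-y)+v^y$. Here $\Psi$ is a truncated fundamental solution, and $Av^y$ is a translate of a fixed test function. Thus $y\mapsto v^y$ is smooth with values in $L^2(\Omega)$, and $v^y(x)$ is jointly smooth in the interior. It follows that

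$$\|G^y\|^2=\|\Psi\|_{L^2(\mathbb R^3)}^2+2\int\Psi(x)v^y(x+y)\,dx+\|v^y\|^2$$

is a smooth function of $y\in\Omega$.

Fix a compact set $D\subset\Omega$, let $h$ be small, and let $\tau$ be a cell meeting $D$. On $\tau$ the map $y\mapsto G_h^y$ is affine. Its derivative $Z=\partial_{y_1}G_h^y$ satisfies $(\nabla Z,\nabla\varphi)=\partial_1\varphi|_\tau$ for $\varphi\in V_h$. One of the nodal basis functions of $\tau$ has $|\partial_1\varphi|\ge1/(3h)$ on $\tau$, so

$$\frac1{3h}\le\|\nabla Z\|\,\|\nabla\varphi\|\le ch^{-1/2}\|Z\|.$$

Hence $\partial_{y_1}^2\|G_h^y\|^2=2\|Z\|^2\ge(ch)^{-1}$. For small $h$ we conclude that $\partial_{y_1}^2\gamma_h\le-(ch)^{-1}$ in $\tau$.

Let $\epsilon>0$, and consider a segment in $\tau$ parallel to the first axis. The part where $|\partial_{y_1}\gamma_h|\le\sqrt\epsilon$ has length at most $c\sqrt\epsilon\,h$. On each of the at most two remaining intervals, the set where $|\gamma_h|\le\epsilon h$ has length at most $2\sqrt\epsilon\,h$. Integrating over the segments and summing over the cells gives

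$$|\{y\in D:|\gamma_h(y)|\le\epsilon h\}|\le c\sqrt\epsilon.$$

By Fatou's lemma, the set of $y\in D$ with $\gamma_h(y)/h\to0$ has measure at most $c\sqrt\epsilon$. Since $\epsilon$ and $D$ are arbitrary, (b) follows.

(c) If $\widehat u$ is orthogonal to $X_{k,h}^{0,1}$, then $\bar q_{kh}=0$, whereas

$$\|\bar q\|_I\ge(\alpha+\|\mathcal H\|)^{-1}\|S^*\widehat u\|_I.$$

Let $R=\max(k^{1/2},h)$. Consider $\widehat u=e^{-i\omega t}f(x)$, where $|f|\le1$ and $f$ is supported in $\overline B_R$. For $t\le T/2$, (5.2) and $K(s)\le cs^{-3/2}$ give

$$e^{i\omega t}S^*\widehat u(t)=(G_{i\omega},f)-\int_{T-t}^\infty e^{-i\omega s}(K(s),f)\,ds=(E_{i\omega}(\cdot-x_0),f)+\mathcal O(R^3). \tag{8.1}$$

If $R=k^{1/2}$, take $\omega=2\pi/k$ and $f=(\overline{E_{i\omega}}/|E_{i\omega}|)(\cdot-x_0)$ on $B_R$. Then $\widehat u$ has mean zero on every $I_m$, and the leading term in (8.1) is at least $R^2/c$.

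If $R=h$, take $\omega=0$ and a ball $B'\subset\tau_0$ of radius $h/c$. The $L^1(B')$ distance from $E_0(\cdot-x_0)$ to the linear polynomials is at least $h^2/c$. Indeed, after scaling $B'$ to the unit ball, this distance is a positive continuous function of the pole, which ranges over a fixed compact set. The Hahn–Banach theorem provides $f$ supported in $\overline{B'}$, with $|f|\le1$ and orthogonal to the linear polynomials, for which the leading term in (8.1) is at least $R^2/c$.

In both cases $\widehat u$ is orthogonal to $X_{k,h}^{0,1}$, and for small $R$

$$\|S^*\widehat u\|_I\ge R^2/c,\qquad\|\widehat u\|_{L^\infty(I;L^p(\Omega))}\le cR^{3/p}.$$

Taking the real or the imaginary part and normalizing proves (c). ∎
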